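# Influence Enhancement in Nonlinear Friedkin–Johnsen Dynamics: A Second-Order Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that raise an agent's influence by modifying edges are designed for the linear Friedkin–Johnsen model. We determine when they remain valid if agents respond to an opinion difference $t$ through a common continuous, strictly increasing coupling $\phi(t)$ with $\phi(0)=0$. One local condition decides the question: $\phi(t)=\kappa t+O(t^2)$ as $t\to0$, for some $\kappa>0$.

If it holds, the nonlinear and linear influence centralities agree up to a factor independent of the network, and Kron reduction has an error quadratic in the spread of opinions. A greedy choice of modifications is then optimal up to a factor depending only on $\phi$ and the promoted agent's stubbornness.

If it fails, there are networks on which the two centralities approach opposite ends of $[0,1]$, and networks that admit no accurate Kron reduction. Influence maximisation on digraphs then has no constant-factor approximation unless P = NP. For disagreement costs $|t|^p$ with $p>1$, $p\ne2$, the hardness factor is $n^{1-\varepsilon}$.

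## I. Introduction

In the Friedkin–Johnsen (FJ) model [2], agents average the opinions of their neighbours, and stubborn agents also give weight to their own initial opinions. An agent's share in the average final opinion is its influence centrality [3]. Shrinate et al. [1] raise this share by edge modifications, which move part of a user's attention from one source to another. Using Kron reduction, they obtain a topological criterion for a modification to be beneficial, and they build a greedy heuristic on it. They leave the extension to nonlinear FJ models open.

### A. Motivation

The linear model assumes that a neighbour's pull is proportional to the difference in opinion. The actual pull may saturate, or be stronger in one direction than in the other. A designer therefore needs to know whether a small modelling error at each agent can accumulate across a large network. Ordinary perturbation bounds do not settle this, because their constants depend on the network.

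We show that only two behaviours occur. For initial opinions with spread $D\le 1$, the worst error of the linear model over all networks is either $O(D^2)$ or exactly $D$. The same alternative decides whether influence can be maximised approximately.

### B. Related literature

For linear models, submodularity gives greedy guarantees for choosing leaders [4] and for adding links to an absorbing state or a fully stubborn agent [5], [6]. The FJ update is a best response to quadratic costs [7]. Convex costs lead to the nonlinear model studied here [8], and convergence rates for costs $|t|^p$ are obtained in [9]. Kron reduction is extended to nonlinear edges, under additional assumptions, in [10]. Strong inapproximability is known for discrete cascades with nonsubmodular activation rules [11], [12]. Those rules can amplify a signal, whereas ours are nonexpansive averages.

The closest mathematical work is that of Kaufman, Llorente and Wu [13]; see also [14]. They consider symmetric, odd, *homogeneous* averaging rules on trees. Unless the rule is the arithmetic mean, they show that a union of sets of harmonic measure zero can have positive measure. Lemma 6 below is a finite version of this phenomenon. Homogeneity makes a nonlinearity equally strong at every scale, so the threshold found here does not arise in their setting.

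We borrow three techniques: the exponential change of variable for equations with quadratic growth (see, e.g., [15]), Hyers' dyadic argument for approximately additive functions [16], and multi-prover consistency tests in the style of Feige [17].

### C. Contributions

Call a coupling *tame* if $\phi(t)=\kappa t+O(t^2)$ near zero with $\kappa>0$, and *wild* otherwise. Our main result, Theorem 8, classifies all continuous, strictly increasing couplings. It assumes no smoothness, oddness or homogeneity.

- For every coupling, the criterion of [1] guarantees an increase in influence (Theorem 1).
- For tame couplings, the linear model predicts influence up to a factor independent of the network (Theorem 2). Greedy modification has a guarantee depending only on $\phi$ and the agent's stubbornness (Theorem 5).
- For wild couplings, some networks compute the minimum or the maximum of two opinions to any accuracy (Theorem 3). Linearisation and Kron reduction then fail in the worst case (Theorem 4). Unless P = NP, so does every constant-factor approximation algorithm (Theorems 6 and 7).

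### D. Organisation of the paper

Sections II and III give the preliminaries and the problems. Section IV compares nonlinear and linear influence, and Section V treats influence maximisation. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for a standard basis vector. The maximum norm is $\|\cdot\|$, and $\operatorname{av}(\mathbf y)$ is the arithmetic mean of the entries of $\mathbf y$. Vector inequalities are entrywise.

### B. Graph theory and Kron reduction

A *network* consists of a row-stochastic matrix $W\in\mathbb R^{n\times n}$ and a matrix $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$ with $\beta_i\in[0,1]$. It has an edge $(j,i)$, and $i$ *listens to* $j$, if $w_{ij}>0$. Agent $i$ is *stubborn* if $\beta_i>0$ and *fully stubborn* if $\beta_i=1$. All networks satisfy the following condition.

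**Assumption 1.** Every agent is stubborn or is reachable from a stubborn agent.

If $\alpha\subseteq[n]$ contains all stubborn agents, the *Kron-reduced network* on $\alpha$ has the same stubbornness values and the weights
$$W_\alpha=W[\alpha,\alpha]+W[\alpha,\alpha^c]\,(I-W[\alpha^c,\alpha^c])^{-1}W[\alpha^c,\alpha].$$
It satisfies Assumption 1. By Gaussian elimination, it has the same linear final opinions on $\alpha$ as the original network.

### C. Couplings and means

A *coupling* is a continuous, strictly increasing function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. A *mean* is a nondecreasing function $A:\mathbb R^q\to\mathbb R$ with $A(\mathbf 0)=0$ and $A(\mathbf y+t\mathbf 1)=A(\mathbf y)+t$. Every mean is 1-Lipschitz and lies between its smallest and largest arguments.

For a probability vector $w$, the unique root $z$ of $\sum_jw_j\phi(y_j-z)=0$ is a mean of $\mathbf y$. For $q$ equal weights we denote it by $M_q(\mathbf y)$, and we put $M=M_3$. The number $M_q(\mathbf e_1)$ solves $\phi(1-z)+(q-1)\phi(-z)=0$. It is therefore positive and decreases to $0$ as $q\to\infty$.

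**Definition 1.** A coupling is *tame* if $\phi(t)=\kappa t+O(t^2)$ as $t\to0$ for some $\kappa>0$. Otherwise it is *wild*.

**Lemma 1.** *If $\phi$ is tame, then for some $\lambda>0$,*
$$\frac{1-e^{-\lambda t}}{\lambda}\le\frac{\phi(t)}{\kappa}\le\frac{e^{\lambda t}-1}{\lambda}\qquad(|t|\le1).\tag{1}$$

*Proof.* The function $E_\lambda(t)=\int_0^te^{\lambda r}\,dr$ is nondecreasing in $\lambda$ and equals $t+\lambda t^2/2+O(|t|^3)$ near zero. Hence there is $t_0\in(0,1)$ such that $\phi/\kappa\le E_\lambda$ on $[-t_0,t_0]$ for all large $\lambda$. On $[t_0,1]$, $E_\lambda$ tends uniformly to infinity. On $[-1,-t_0]$, we have $E_\lambda>-1/\lambda\ge\phi(-t_0)/\kappa$ for large $\lambda$. This proves the upper bound. Applying it to $-\phi(-t)$ gives the lower bound. ∎

We call $\phi$ *$\lambda$-tame* if (1) holds.

**Example 1.** A linear coupling is $\lambda$-tame for every $\lambda>0$, and $\tanh t$ is 1-tame. For $\gamma>1$ and $\eta>0$, the coupling $t+\eta\operatorname{sgn}(t)|t|^\gamma$ is tame exactly when $\gamma\ge2$. Thus a wild coupling can be arbitrarily close to linear in $C^1[-1,1]$. A coupling with different one-sided slopes at zero is wild.

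### D. Results used from the literature

**(F1)** If a random variable $X$ lies in an interval of length $D$, then $\log\mathbb Ee^{tX}\le t\,\mathbb EX+t^2D^2/8$ for all real $t$ [18].

**(F2)** For a nonnegative monotone submodular function, $N$ greedy steps attain at least $1-1/e$ times the maximum over sets of size at most $N$ [19].

**(F3)** A *Label Cover* instance is a biregular bipartite graph with a map $\pi_f:[R]\to[R]$ on each edge $f$. A labelling of the vertices satisfies $f$ if $\pi_f$ sends its left label to its right label. There is an absolute constant $c_0$ such that, for each $\delta\in(0,1/2)$ and some $R\le\delta^{-c_0}$, it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies more than a fraction $\delta$ of the edges [17], [20], [21].

**(F4)** Vertex Cover is NP-complete [22].

## III. Problem Formulation

### A. Nonlinear FJ model

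Let $\mathbf u=\mathbf x(0)\in[0,1]^n$. The opinion $x_i(k+1)$ is the unique root $z$ of
$$\beta_i\phi(u_i-z)+(1-\beta_i)\sum_jw_{ij}\phi\big(x_j(k)-z\big)=0.\tag{2}$$
This is the best response when a disagreement $t$ costs $\int_0^t\phi$. For linear $\phi$, it is the classical FJ update. The equilibria are the zeros of the map $H$ given by
$$H_i(\mathbf x)=\beta_i\phi(u_i-x_i)+(1-\beta_i)\sum_jw_{ij}\phi(x_j-x_i).$$

**Lemma 2.** *If $H(\mathbf x)\ge\mathbf 0\ge H(\mathbf y)$, then $\mathbf x\le\mathbf y$. The dynamics (2) converge to a unique equilibrium $\mathbf x^\phi$, whose entries lie in $[\min\mathbf u,\max\mathbf u]$.*

*Proof.* Suppose that $x_i-y_i$ is positive and maximal. Termwise comparison gives $0\le H_i(\mathbf x)\le H_i(\mathbf y)\le0$. Equality forces $\beta_i=0$, and it forces every agent to which $i$ listens to attain the same maximum. Following a path backwards to a stubborn agent gives a contradiction.

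The update map is continuous and monotone, and it preserves the box $[\min\mathbf u,\max\mathbf u]^n$. Its iterates from the lowest and highest corners converge monotonically to equilibria. These coincide by the first claim, and the trajectory from $\mathbf u$ lies between the two sequences. ∎

The *influence centrality* of a stubborn agent $s$ is
$$c_s^\phi=\operatorname{av}(\mathbf x^\phi)\quad\text{for }\mathbf u=\mathbf e_s.$$
In the linear model, $\mathbf x^{\rm lin}=V\mathbf u$, where $V=(I-(I-\beta)W)^{-1}\beta$ is row-stochastic. Hence $c_s^{\rm lin}$ is the centrality used in [1], [3].

### B. Edge modifications

Let $a,b,d$ be distinct agents and let $(d,b)$ be an edge. As in [1], the *modification* $(a,b,d)$ transfers the weight $\zeta w_{bd}$ from $(d,b)$ to $(a,b)$. Here $\zeta\in(0,1)$ is any fixed rational number. No edge disappears, so Assumption 1 is preserved.

An agent $i$ is an *endorser* of $s$ if every path from a stubborn agent to $i$ contains $s$. Paths of length zero count. Thus $s$ is an endorser, and the other stubborn agents are not.

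### C. Problems of interest

**Problem 1.** Which single modifications increase $c_s^\phi$?

**Problem 2.** For which couplings are linearisation and Kron reduction accurate on all networks?

**Problem 3.** Given a network with rational data, a stubborn agent $s$ and a budget $N$, choose a set $\mathcal T$ of at most $N$ modifications, on distinct original edges $(d,b)$, that maximises the resulting centrality $c_s^\phi(\mathcal T)$.

In Problem 3 the coupling is fixed. An algorithm has *ratio* $\varrho$ if it always returns a set whose value is at least $\varrho$ times the optimum.

## IV. Edge Modifications and Influence Centrality

The proofs for this section are in Appendix-A.

### A. Topology-based edge modifications

The criteria of [1] for the direction of a change do not need linearity.

**Theorem 1.** *Let $\phi$ be any coupling, let $\mathbf u=\mathbf e_s$, and suppose $\beta_b<1$. The change in $c_s^\phi$ under $(a,b,d)$ has the sign of $x_a^\phi-x_d^\phi$. The maximisers of $x_i^\phi$ are exactly the endorsers of $s$. In particular, $c_s^\phi$ strictly increases if $a$ is an endorser and $d$ is not.*

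This answers Problem 1. Allocating a budget also requires the sizes of the changes, and these depend on the coupling.

### B. Tame couplings

**Theorem 2.** *Let $\phi$ be $\lambda$-tame. On every network, for every $\mathbf u\in[0,1]^n$ and every agent $i$,*
$$\frac{1-e^{-\lambda}}{\lambda}\,x_i^{\rm lin}\le x_i^\phi\le\frac{e^\lambda-1}{\lambda}\,x_i^{\rm lin}.\tag{3}$$
*The same bounds relate $c_s^\phi$ to $c_s^{\rm lin}$. If $\mathbf u\in[0,D]^n$, then also $|x_i^\phi-x_i^{\rm lin}|\le\lambda D^2/8$.*

**Remark 1.** The proof uses only (1). It therefore covers every equilibrium in $[0,1]^n$ of a model whose edges carry different, possibly nonmonotone, functions, provided they satisfy (1) with common $\kappa$ and $\lambda$.

### C. Wild couplings

We say that $\phi$ *leans down* if
$$\frac{M(\mathbf z)-\operatorname{av}(\mathbf z)}{\|\mathbf z\|^2},\qquad\mathbf z\in\mathbb R^3\setminus\{\mathbf 0\},$$
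is unbounded below, and that it *leans up* if this quotient is unbounded above. The reflected coupling $-\phi(-t)$ has the mean $-M(-\mathbf z)$, so reflection exchanges the two properties.

**Lemma 3.** *Every wild coupling leans down or up. An odd wild coupling does both.*

A *gate* is a finite acyclic network with input nodes, whose opinions $\mathbf y$ are prescribed, and one designated output node. Each non-input node is non-stubborn and divides its weight equally among three earlier nodes, which need not be distinct. The output may itself be an input. We write $G^\phi(\mathbf y)$ and $G^{\rm lin}(\mathbf y)$ for the final output of a gate $G$ in the two models. Both are means.

**Theorem 3.** *Let $\varepsilon>0$.*

1. *If $\phi$ leans down, there are gates $F$ and $G$ such that $F^\phi(1,0)\le\varepsilon$, $F^{\rm lin}(1,0)\ge1-\varepsilon$, and*
$$|G^\phi(y_1,y_2,0)-\min\{y_1,y_2\}|\le\varepsilon\quad\text{on }[0,1]^2.$$
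2. *If $\phi$ leans up, there are gates $F$ and $G$ such that $F^\phi(0,1)\ge1-\varepsilon$, $F^{\rm lin}(0,1)\le\varepsilon$, and*
$$|G^\phi(y_1,y_2,1)-\max\{y_1,y_2\}|\le\varepsilon\quad\text{on }[0,1]^2.$$

Since means are 1-Lipschitz, errors at most add when gates are composed. For an odd wild coupling, networks with access to the opinions $0$ and $1$ therefore approximate every expression built from minima and maxima. This includes the median of any odd number of opinions.

### D. Linearisation and Kron reduction

The next result answers Problem 2.

**Theorem 4.** *Let $0<D\le1$ and $\varepsilon>0$.*

1. *If $\phi$ is $\lambda$-tame and $\mathbf u\in[0,D]^n$, Kron reduction changes each retained nonlinear final opinion by at most $\lambda D^2/4$.*
2. *If $\phi$ is wild, the supremum of $|x_i^\phi-x_i^{\rm lin}|$ over networks, agents and $\mathbf u\in[0,D]^n$ equals $D$. The supremum of $|c_s^\phi-c_s^{\rm lin}|$ equals $1$.*
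3. *If $\phi$ is wild, there is a network and a set $\alpha$ containing its stubborn agents with the following property. Every network on $\alpha$ with the same stubbornness values misses some retained final opinion by at least $(1/2-\varepsilon)D$, for some $\mathbf u\in[0,D]^n$. This holds even if each reduced edge may have its own coupling.*

**Remark 2.** Parts 2 and 3 also hold for undirected weighted networks. The examples in the proof are acyclic, with fully stubborn sources. Number their agents topologically, give the undirected edge $\{j,i\}$ with $j<i$ the weight $\eta^iw_{ij}$, and normalise the rows. As $\eta\to0$, each non-stubborn row tends to its original value. By compactness and Lemma 2, the equilibria converge as well.

## V. Influence Maximisation Using Edge Modifications

Theorems 5–7 are proved in Appendix-B.

### A. Endorser-based greedy algorithm

Let $\mathcal E_s$ be the set of edges $(d,b)$ with $s,b,d$ distinct. For $\mathcal A\subseteq\mathcal E_s$, put $\mathcal T_{\mathcal A}=\{(s,b,d):(d,b)\in\mathcal A\}$. Let $r(\mathcal A)$ be the value of $c_s^{\rm lin}(\mathcal T_{\mathcal A})$ computed with $\beta_s$ replaced by $1$.

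**Algorithm 1.**

1. Set $\mathcal A=\emptyset$.
2. Repeat $\min\{N,|\mathcal E_s|\}$ times: add to $\mathcal A$ an edge $f\in\mathcal E_s\setminus\mathcal A$ maximising $r(\mathcal A\cup\{f\})$.
3. Return $\mathcal T_{\mathcal A}$.

This is the endorser-based heuristic of [1], run as though $s$ were fully stubborn. It solves polynomially many linear systems and never uses $\phi$.

**Theorem 5.**

1. *For every $\lambda$-tame coupling, Algorithm 1 has ratio $(1-1/e)\,\beta_s\,e^{-\lambda}$.*
2. *There is an absolute constant $c>0$ such that, for every sufficiently large $\lambda$, some $\lambda$-tame coupling makes ratio $e^{-c\lambda}$ NP-hard to achieve, even when $\beta_s=1$.*

Thus one set of modifications serves all $\lambda$-tame couplings at once, and the exponential loss in $\lambda$ is unavoidable unless P = NP.

### B. Hardness for wild couplings

The next two results hold on digraphs with exactly two stubborn agents, both fully stubborn.

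**Theorem 6.** *For every wild coupling, it is NP-hard to achieve any constant positive ratio in Problem 3. If $\phi$ leans up, in particular if it is odd and wild, then for every $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish an optimum of at least $1-\varepsilon$ from one of at most $\varepsilon$.*

**Theorem 7.** *Let $\phi(t)=\operatorname{sgn}(t)|t|^{p-1}$ with $p>1$ and $p\ne2$. For every $\varepsilon\in(0,1)$, it is NP-hard to achieve ratio $n^{-1+\varepsilon}$ in Problem 3.*

The exponent is optimal for $\beta_s=1$, since every solution then has value at least $1/n$. At $p=2$, in contrast, Theorem 5 gives ratio $1-1/e$.

### C. The dichotomy

**Theorem 8.** *For a coupling $\phi$, the following are equivalent.*

1. *$\phi(t)=\kappa t+O(t^2)$ as $t\to0$, for some $\kappa>0$.*
2. *There is $C$ such that $c_s^{\rm lin}/C\le c_s^\phi\le Cc_s^{\rm lin}$ on all networks.*
3. *The supremum of $|c_s^\phi-c_s^{\rm lin}|$ over all networks is less than $1$.*
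4. *Kron reduction has error $O(D^2)$, uniformly over networks and $\mathbf u\in[0,D]^n$.*

*If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to:*

5. *Problem 3, restricted to $\beta_s=1$, has a polynomial-time algorithm with a constant positive ratio.*

*Proof.* Statement 1 implies 2, 4 and 5 by Lemma 1 and Theorems 2, 4 and 5. Statement 2 implies 3, with the bound $1-1/C$. If 1 fails, Theorem 4 refutes 3 and 4, and Theorem 6 refutes 5 unless P = NP. ∎

## VI. Conclusion

For a common increasing coupling of opinion differences, the endorser criterion always identifies beneficial modifications. The quantitative tools of the linear theory hold uniformly over networks exactly when the coupling has a positive slope at zero and a quadratic remainder. The best approximation ratio for an individual tame coupling is not determined here. Vector opinions, and couplings that depend on the opinions themselves, also remain open.

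## Appendix-A

**Proof of Theorem 1.** Write $\mathbf x=\mathbf x^\phi$, and let $\hat H$ belong to the modified network. The only possibly nonzero entry of $\hat H(\mathbf x)$ is
$$\hat H_b(\mathbf x)=(1-\beta_b)\,\zeta w_{bd}\,[\phi(x_a-x_b)-\phi(x_d-x_b)].$$
If $x_a=x_d$, the equilibrium is unchanged. If $x_a>x_d$, the new equilibrium differs from $\mathbf x$ and, by Lemma 2, dominates it. The case $x_a<x_d$ is symmetric.

The maximum of $\mathbf x$ is positive, since $H_s(\mathbf 0)>0$. At a maximiser $i\ne s$, every term of $H_i(\mathbf x)$ is nonpositive and hence zero. So $\beta_i=0$, and $i$ listens only to maximisers. Tracing backwards any path from a stubborn agent to a maximiser, we must therefore meet $s$. Hence every maximiser is an endorser, and $s$ is a maximiser.

An endorser $i\ne s$ is non-stubborn and listens only to endorsers. If it has the smallest opinion among endorsers, then $H_i(\mathbf x)=0$ forces all agents it listens to to share that opinion. Tracing backwards again reaches $s$. Thus every endorser has opinion $x_s$. ∎

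**Proof of Theorem 2.** Write $\mathbf x=\mathbf x^\phi$. Inserting either side of (1) into $H_i(\mathbf x)=0$ gives, for both signs,
$$e^{\pm\lambda x_i}\le\beta_ie^{\pm\lambda u_i}+(1-\beta_i)\sum_jw_{ij}e^{\pm\lambda x_j}.$$
The matrix $(I-(I-\beta)W)^{-1}$ is nonnegative, so
$$-\frac1\lambda\log\sum_jV_{ij}e^{-\lambda u_j}\le x_i\le\frac1\lambda\log\sum_jV_{ij}e^{\lambda u_j}.$$
The additive bound follows from (F1). For (3), use $e^{\pm\lambda u}\le1+(e^{\pm\lambda}-1)u$ on $[0,1]$, followed by $\log(1+t)\le t$. Averaging over $i$ gives the bounds on centrality. ∎

**Proof of Lemma 3.** Suppose that $\phi$ leans neither way, so $|M(\mathbf z)-\operatorname{av}(\mathbf z)|\le C\|\mathbf z\|^2$. We show that $\phi$ is tame. Let $\psi=\phi^{-1}$, defined near zero. For small $a,b$, the vector $\mathbf z=(\psi(a),\psi(b),\psi(-a-b))$ has $M(\mathbf z)=0$. Hence
$$|\psi(a)+\psi(b)+\psi(-a-b)|\le3C\|\mathbf z\|^2.$$
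Take $b=0$ and $a>0$ so small that $3C\|\mathbf z\|\le1/2$. Then $\psi(a)$ and $|\psi(-a)|$ are within a factor $2$, and
$$\psi(-a)=-\psi(a)+O(\psi(a)^2).\tag{4}$$
It follows that there are $C_1$ and $a_0>0$, with $C_1\psi(a_0)\le1/2$, such that
$$|\psi(a)+\psi(b)-\psi(a+b)|\le C_1\psi(a+b)^2\qquad(a,b>0,\ a+b\le a_0).\tag{5}$$

In particular, for $0<a\le a_0$,
$$\left|\frac{2\psi(a/2)}{\psi(a)}-1\right|\le C_1\psi(a)\le\frac12.$$
So $\psi(2^{-k}a)\le(3/4)^k\psi(a)$. Since $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, the logarithms of the successive ratios are absolutely summable. Therefore $L(a)=\lim_k2^k\psi(2^{-k}a)$ exists in $(0,\infty)$, and
$$|\log(L(a)/\psi(a))|\le8C_1\psi(a).\tag{6}$$

Apply (5) to $2^{-k}a$ and $2^{-k}b$, and multiply by $2^k$. The right side is $O(2^{-k})$, so $L(a+b)=L(a)+L(b)$. A positive additive function on $(0,a_0]$ is increasing and hence linear. Thus $L(a)=a/\kappa$ for some $\kappa>0$.

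Substituting $a=\phi(t)$ in (6) gives $\phi(t)=\kappa t+O(t^2)$ as $t\downarrow0$. By (4), the same expansion holds as $t\uparrow0$. This proves the first claim. The second holds because an odd coupling equals its reflection. ∎

The next lemma is the main step towards Theorem 3. If repeated averaging fails to reach some point, it produces a second-order inequality for the means.

**Lemma 4.** *Let $A_1,\dots,A_q$ be means on $\mathbb R^3$. Suppose that $K\subsetneq(0,\infty)^q$ has the following properties.*

- *(a) It contains every positive vector with some entry at least $1$.*
- *(b) If $\mathbf v\in K$ and $\mathbf v'\ge\mathbf v$, then $\mathbf v'\in K$.*
- *(c) If $\mathbf v^1,\mathbf v^2,\mathbf v^3\in K$, then $\big(A_\sigma(v^1_\sigma,v^2_\sigma,v^3_\sigma)\big)_{\sigma\in[q]}\in K$.*

*Then there are $\nu_1,\dots,\nu_q>0$ and $C$ such that, for all $\mathbf z_1,\dots,\mathbf z_q\in\mathbb R^3$,*
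$$\sum_\sigma\nu_\sigma\mathbf z_\sigma=\mathbf 0\quad\Longrightarrow\quad\sum_\sigma\nu_\sigma A_\sigma(\mathbf z_\sigma)\ge-C\max_\sigma\|\mathbf z_\sigma\|^2.\tag{7}$$

*Proof.* The complement of $K$ in $(0,\infty)^q$ is nonempty and lies in $(0,1)^q$. Let $\tau>0$ be the supremum of $\prod_\sigma v_\sigma$ on this complement. By compactness, some point $\mathbf v^*$ in its closure has product $\tau$, and all entries of $\mathbf v^*$ are positive. Put $\nu_\sigma=1/v^*_\sigma$. Every positive vector whose product exceeds $\tau$ belongs to $K$.

Let $\sum_\sigma\nu_\sigma\mathbf z_\sigma=\mathbf 0$, and put
$$S=\sum_\sigma\nu_\sigma A_\sigma(\mathbf z_\sigma),\qquad r=3\max_\sigma\nu_\sigma\|\mathbf z_\sigma\|.$$
It suffices to show $S\ge-2qr^2$. Since $|S|\le qr$, we may assume $0<r\le1$.

Add the constant $S/(q\nu_\sigma)-A_\sigma(\mathbf z_\sigma)$ to each entry of $\mathbf z_\sigma$. After this shift,
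$$\sum_\sigma\nu_\sigma\mathbf z_\sigma=\mathbf 0,\qquad\nu_\sigma\|\mathbf z_\sigma\|\le r,\qquad\nu_\sigma A_\sigma(\mathbf z_\sigma)=S/q.$$
For $j\in[3]$, define $v^j_\sigma=(1+2r^2)v^*_\sigma+z_{\sigma j}$. Because $e^t\le1+t+t^2$ for $|t|\le1$, we have $v^j_\sigma>v^*_\sigma\exp(\nu_\sigma z_{\sigma j})$. Thus $\mathbf v^j$ is positive and its product exceeds $\tau$, so $\mathbf v^j\in K$.

By (c), $(1+2r^2+S/q)\,\mathbf v^*\in K$. If $S<-2qr^2$, this point is strictly below $\mathbf v^*$ in every entry. By (b), $K$ then contains a neighbourhood of $\mathbf v^*$, which contradicts the choice of $\mathbf v^*$. ∎

**Proof of Theorem 3.** Part 2 follows from part 1 by reflecting the coupling and replacing each opinion $x$ by $1-x$. So let $\phi$ lean down.

*Step 1: the gate $F$.* Let $K$ consist of the vectors $\mathbf v\in(0,\infty)^2$ for which some two-input gate satisfies
$$F^\phi(1,0)\le v_1,\qquad1-F^{\rm lin}(1,0)\le v_2.$$
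The gates that return one of their inputs give (a), and (b) is immediate. Feeding three gates on common inputs into a new agent gives (c), with $A_1=M$ and $A_2=\operatorname{av}$.

If $K\ne(0,\infty)^2$, apply (7) to $\mathbf z_1=\mathbf z$ and $\mathbf z_2=-\nu_1\mathbf z/\nu_2$. This yields $M(\mathbf z)-\operatorname{av}(\mathbf z)\ge-C'\|\mathbf z\|^2$ for all $\mathbf z$, contrary to leaning down. Hence $(\varepsilon,\varepsilon)\in K$.

*Step 2: the gate $G$ on binary inputs.* Now let $K$ consist of the vectors $\mathbf v\in(0,\infty)^3$ for which some three-input gate satisfies
$$G^\phi(1,0,0)\le v_1,\qquad G^\phi(0,1,0)\le v_2,\qquad1-G^\phi(1,1,0)\le v_3.$$
For the gate that returns input $\sigma$, the three left sides form the vector $\mathbf e_\sigma$. This gives (a). Properties (b) and (c) hold as before, with $A_1=A_2=M$ and $A_3(\mathbf z)=-M(-\mathbf z)$.

Suppose $K\ne(0,\infty)^3$. Put $a=\nu_1/\nu_3$ and $b=\nu_2/\nu_3$. Write $\lesssim$ for an inequality valid up to an additive constant multiple of the largest squared norm of the vectors involved. Then (7) says
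$$M(a\mathbf y+b\mathbf z)\lesssim aM(\mathbf y)+bM(\mathbf z).$$
Setting either vector to zero gives $M(a\mathbf z)\lesssim aM(\mathbf z)$ and $M(b\mathbf y)\lesssim bM(\mathbf y)$. Therefore, with $\gamma=ab$,
$$M(\gamma(\mathbf y+\mathbf z))\lesssim aM(b\mathbf y)+bM(a\mathbf z)\lesssim\gamma\big(M(\mathbf y)+M(\mathbf z)\big).$$
Let $\mathbf z'$ and $\mathbf z''$ be the cyclic shifts of $\mathbf z$. Using this inequality repeatedly, together with the symmetry of $M$, we get
$$\begin{aligned}3\gamma^2\operatorname{av}(\mathbf z)&=M\big(\gamma^2(\mathbf z+\mathbf z'+\mathbf z'')\big)\\&\lesssim\gamma M\big(\gamma(\mathbf z+\mathbf z')\big)+\gamma M(\gamma\mathbf z'')\lesssim3\gamma^2M(\mathbf z).\end{aligned}$$
This again contradicts leaning down. Hence $(\varepsilon,\varepsilon,\varepsilon)\in K$.

*Step 3: real inputs.* Take the gate from Step 2. If $0\le y_2\le y_1\le1$, then
$$(1,1,0)-(1-y_2)\mathbf 1\le(y_1,y_2,0)\le(1,0,0)+y_2\mathbf 1.$$
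Since $G^\phi$ is a mean, $y_2-\varepsilon\le G^\phi(y_1,y_2,0)\le y_2+\varepsilon$. The case $y_1\le y_2$ uses $(0,1,0)$ instead. ∎

**Proof of Theorem 4.** For part 1, the original and reduced networks have the same linear equilibrium on $\alpha$. Apply Theorem 2 to both.

For parts 2 and 3, the coupling $t\mapsto\phi(Dt)$ is also wild, so by rescaling we may take $D=1$. For part 2, take the gate $F$ supplied by Lemma 3 and Theorem 3. Make its inputs fully stubborn, and let $s$ be the input with opinion $1$. Its outputs in the two models differ by at least $1-2\varepsilon$. Adding many agents who listen only to the output gives the claim about centralities. The reverse bounds follow from Lemma 2.

For part 3, we may assume by reflection that $\phi$ leans up. Choose $q$ with $M_q(\mathbf e_1)\le\varepsilon/2$. Take a $q\times q$ array of fully stubborn agents with opinions $y_{ij}$, and one more with opinion $1$. By Theorem 3, there is an acyclic network whose output is within $\varepsilon/2$ of
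$$\max_iM_q(y_{i1},\dots,y_{iq}).$$
The output is at least $1-\varepsilon$ when $\mathbf y$ is the indicator of a row, and at most $\varepsilon$ when it is the indicator of a column.

Let $\alpha$ consist of the stubborn agents and the output. In any network on $\alpha$, the output exceeds $1/2$ exactly when
$$\Sigma(\mathbf y)=\sum_kw_k\phi_k(y_k-1/2)>0.$$
Here $k$ ranges over the stubborn agents, and $w_k$ and $\phi_k$ describe their edges into the output. Each array entry belongs to one row and one column. Hence $\Sigma$ has the same sum over row indicators as over column indicators. So either some row gives output at most $1/2$, or some column gives output above $1/2$. In both cases the error is at least $1/2-\varepsilon$. ∎

## Appendix-B

**Proof of Theorem 5, part 1.** The linear step adapts the absorbing-walk argument of [4]–[6]. Start a walk at a uniformly random agent. At agent $i$, it stops with probability $\beta_i$, and otherwise moves according to row $i$ of $W$. It stops at $s$ with probability $c_s^{\rm lin}$. Consequently, in any network,
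$$\beta_s\Pr(\text{visit }s)\le c_s^{\rm lin}\le\Pr(\text{visit }s).$$

Mark each move independently with probability $\zeta$. The modification $(a,b,d)$ redirects marked moves $b\to d$ to $a$, and the original and modified walks agree until the first redirection. Thus $r(\mathcal A)$ is the probability that the original walk visits $s$ or makes a marked move $b\to d$ with $(d,b)\in\mathcal A$. As the probability of a union of events, it is monotone and submodular. Also $c_s^{\rm lin}(\mathcal T_{\mathcal A})\ge\beta_sr(\mathcal A)$.

Let $\mathcal T^*$ be optimal for $\phi$, and let $\mathcal A^*$ consist of its edges $(d,b)$ that lie in $\mathcal E_s$. If the walk modified by $\mathcal T^*$ visits $s$, then the original walk visits $s$ or makes a marked move on a modified edge. A modified edge outside $\mathcal E_s$ has $s$ as an endpoint. Hence $c_s^{\rm lin}(\mathcal T^*)\le r(\mathcal A^*)$. By (F2) and (3), the greedy set $\mathcal A$ satisfies
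$$c_s^\phi(\mathcal T_{\mathcal A})\ge\frac{1-e^{-\lambda}}\lambda\,\beta_s(1-1/e)\,c_s^{\rm lin}(\mathcal T^*)\ge e^{-\lambda}\beta_s(1-1/e)\,c_s^\phi(\mathcal T^*).\qquad∎$$

**Common construction.** The hardness instances have two fully stubborn agents, $s$ and $o$, with opinions $1$ and $0$. They listen to each other, which has no effect.

A *switch* consists of two non-stubborn agents $g$ and $g'$. Agent $g$ listens only to $g'$. Agent $g'$ gives weight $1-\eta$ to $g$ and weight $\eta$ to $o$. The value of the switch is the final opinion of $g$, which is $0$ before any modification. The modification $(s,g,g')$ *activates* it. As $\eta\to0$, any limit point of the activated equilibria satisfies $x_{g'}=x_g$ and $\zeta\phi(1-x_g)=0$. So for every $\xi>0$, some fixed rational $\eta$ makes the activated value at least $1-\xi$.

The remaining agents are non-stubborn. They form an acyclic network that reads the switches, $s$ and $o$, and they are partitioned into *units*. Given $\mathcal T$, call a switch or unit *touched* if it contains the agent $b$ of some modification. At most $N$ are touched.

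Define $\mathbf x^+$ as follows. Assign $1$ to $s$ and to all agents in touched switches and units. Assign $0$ to $o$ and to untouched switches. Evaluate the other agents in topological order, using their original weights. In the modified network, every agent assigned $1$ has $\hat H_i(\mathbf x^+)\le0$, and every other agent has $\hat H_i(\mathbf x^+)=0$. By Lemma 2,
$$\mathbf x^\phi(\mathcal T)\le\mathbf x^+.\tag{8}$$
This holds whatever sources $a$ the modifications use.

Fix $\delta$ and $R$ as in (F3), and an integer $q\ge2$. A *detector* for a nonempty set $\mathcal C\subseteq[R]^q$ is an acyclic network with rational weights. It reads the constants $0,1$ and inputs $y_{i,l}\in[0,1]$, for $i\in[q]$ and $l\in[R]$. Its output must be:

- at least $\theta_1$ if some $(l_1,\dots,l_q)\in\mathcal C$ has $y_{i,l_i}\ge1-\xi$ for all $i$;
- at most $\theta_0$ if the inputs are binary and each tuple in $\mathcal C$ has $y_{i,l_i}=1$ for at most one $i$;
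- at most $\theta_2$ on all inputs.

**Lemma 5.** *Suppose every nonempty $\mathcal C$ has a detector with the same positive parameters $\xi,\theta_0,\theta_1,\theta_2$. Put $\theta_*=\theta_0+q^2\delta^{1/3}\theta_2$, and suppose $\theta_*<\theta_1$. For every sufficiently small $\varepsilon'>0$, it is NP-hard to distinguish an optimum of at least $\theta_1-\varepsilon'$ from one of at most $\theta_*+\varepsilon'$. Any constant ratio above $\theta_*/\theta_1$ is NP-hard to achieve.*

*Proof.* Take a Label Cover instance with left vertex set $U$. A *test* is a right vertex together with a sequence $f_1,\dots,f_q$ of its edges, repetitions allowed. Let $j_1,\dots,j_q$ be their left endpoints, and let $\mathcal C$ be the set of tuples with $\pi_{f_1}(l_1)=\dots=\pi_{f_q}(l_q)$. We may assume that $\mathcal C$ is always nonempty, since otherwise the instance is visibly not fully satisfiable.

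Create a switch for each $(j,l)\in U\times[R]$, and set $N=|U|$. For each test create $J$ units. Each unit consists of a detector for $\mathcal C$, whose input $(i,l)$ is the switch $(j_i,l)$, and $P$ followers who listen only to its output. There are finitely many detector types, so they can be built into the reduction. Choose polynomially bounded $P$ and $J$ such that the non-followers, together with the followers of any $N$ units, form at most a fraction $\varepsilon'$ of all agents.

If a labelling satisfies every edge, activate the switches of its left labels. Every follower then has opinion at least $\theta_1$, so the optimum is at least $\theta_1-\varepsilon'$.

For an arbitrary $\mathcal T$, let $\mathcal L_j$ list the labels of the touched switches at $j$. Then $\sum_j|\mathcal L_j|\le|U|$. Call a test *matched* if $\pi_{f_i}(\mathcal L_{j_i})\cap\pi_{f_k}(\mathcal L_{j_k})\ne\emptyset$ for some $i\ne k$. If a fraction $\mu$ of the tests is matched, (8) gives
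$$c_s^\phi(\mathcal T)\le\theta_0+\mu\theta_2+\varepsilon'.\tag{9}$$

Suppose that no labelling satisfies more than a fraction $\delta$ of the edges, and put $\ell=\delta^{-1/3}$. In a uniformly random test, each $j_i$ is uniform on $U$ by biregularity. So $\Pr(|\mathcal L_{j_i}|>\ell)\le1/\ell$. Let $\mu'$ be the probability that a given pair $i\ne k$ is matched with both lists of size at most $\ell$.

Label each left vertex uniformly from its list. Independently, let each right vertex choose a random incident edge and project a uniform label from the list at its other end. Use arbitrary labels for empty lists. This satisfies an expected fraction at least $\mu'/\ell^2$ of the edges. Hence $\mu'\le\ell^2\delta$, and
$$\mu\le q/\ell+\tbinom q2\ell^2\delta\le q^2\delta^{1/3}.$$
Together with (9), this proves the gap.

Finally, suppose an algorithm has ratio above $\theta_*/\theta_1$. For small $\varepsilon'$, (9) shows that its output on a satisfiable instance has $\mu>q^2\delta^{1/3}$. Counting matched tests therefore decides the Label Cover problem, without evaluating $\phi$. ∎

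**Proof of Theorem 6.** By Lemma 3, $\phi$ leans up or down. Let $\varepsilon>0$ be small.

If $\phi$ leans up, choose $q$ with $M_q(\mathbf e_1)\le\varepsilon$, and then $\delta$ with $q^2\delta^{1/3}\le\varepsilon$. By Theorem 3, an acyclic network approximates
$$\max_{(l_1,\dots,l_q)\in\mathcal C}M_q(y_{1,l_1},\dots,y_{q,l_q})$$
within $\varepsilon$. It is a detector with $\xi=\varepsilon$, $\theta_0=2\varepsilon$, $\theta_1=1-2\varepsilon$ and $\theta_2=1$. Thus $\theta_*\le3\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 5 gives both claims in this case.

If $\phi$ leans down, take $q=2$ and $4\delta^{1/3}\le\varepsilon$. Put $\theta=M_{R^2}(\mathbf e_1)>0$. This is the opinion of an agent who gives weight $R^{-2}$ to $s$ and the rest to $o$. By Theorem 3, an acyclic network approximates
$$\min\Big\{\theta,\ M_{|\mathcal C|}\Big(\big(\min\{y_{1,l_1},y_{2,l_2}\}\big)_{(l_1,l_2)\in\mathcal C}\Big)\Big\}$$
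within $\varepsilon\theta$. Since $M_{|\mathcal C|}(\mathbf e_1)\ge\theta$, it is a detector with $\xi=\theta_0=\varepsilon\theta$, $\theta_1=(1-2\varepsilon)\theta$ and $\theta_2=2\theta$. Thus $\theta_*/\theta_1\le3\varepsilon/(1-2\varepsilon)$, which is arbitrarily small. ∎

**Proof of Theorem 5, part 2.** The odd coupling $\phi(t)=\operatorname{sgn}(t)(e^{\lambda|t|}-1)/\lambda$ is $\lambda$-tame. Take $q=2$ and $\delta=e^{-0.03\lambda/c_0}$, so that $R^2\le e^{0.06\lambda}$. Choose a rational $\omega\in[e^{-3\lambda/4},2e^{-3\lambda/4}]$.

For each pair in $\mathcal C$, one agent listens equally to its two inputs. By oddness, its opinion $z$ is their midpoint. A second agent gives weights in the ratio $\omega:1$ to this agent and to $o$. Its opinion $x$ solves
$$\omega\big(e^{\lambda(z-x)}-1\big)=e^{\lambda x}-1.$$
If $z\le1/2$, then $\lambda x\le\omega e^{\lambda/2}$, so $x\le e^{-\lambda/4}$ for $\lambda\ge2$. If $z\ge0.99$, the left side at $x=0.1$ is at least $e^{0.14\lambda}-1$, so the root satisfies $x\ge0.1$.

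The output listens equally to all the second agents. If one of them has opinion at least $0.1$, the output is at least $0.02$, because
$$e^{0.08\lambda}-1\ge e^{0.06\lambda}(e^{0.02\lambda}-1)\ge R^2(e^{0.02\lambda}-1).$$
This is a detector with $\xi=0.01$, $\theta_0=e^{-\lambda/4}$, $\theta_1=0.02$ and $\theta_2=1$. Hence
$$\theta_*/\theta_1=50\big(e^{-\lambda/4}+4e^{-0.01\lambda/c_0}\big)<e^{-c\lambda}$$
for an absolute $c>0$ and all large $\lambda$. Apply Lemma 5. ∎

For power couplings, an explicit gate has exponentially small error.

**Lemma 6.** *Let $\phi$ be as in Theorem 7. There is $\vartheta\in(0,1)$ such that, for every integer $h\ge1$, an explicit gate with $O(h^3)$ agents computes the median on $[0,1]^3$ within $\vartheta^h$.*

*Proof.* Here $M(t\mathbf z)=tM(\mathbf z)$ for all real $t$, and $\mu=M(\mathbf e_1)=(1+2^{1/(p-1)})^{-1}\ne1/3$. We can therefore choose $\rho$ close to $1$ such that
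$$m:=M(\rho,1,1)=1+(\rho-1)\mu<\rho^{1/3}.$$
Put $\vartheta=m\rho^{-1/3}$.

Take an agent for each $\mathbf k\in\mathbb Z_{\ge0}^3$ with $|\mathbf k|:=k_1+k_2+k_3\le h$. If $|\mathbf k|<h$, it listens equally to the three agents $\mathbf k+\mathbf e_j$. If $|\mathbf k|=h$, it copies an input $\sigma$ that maximises $\rho^{k_\sigma}$. This selects a largest $k_\sigma$ when $p<2$ and a smallest when $p>2$. The output is agent $\mathbf 0$.

On input $\mathbf e_\sigma$, agent $\mathbf k$ has opinion at most $\rho^{k_\sigma-h/3}m^{h-|\mathbf k|}$. For $|\mathbf k|=h$, this holds because copying input $\sigma$ implies $\rho^{k_\sigma}\ge\rho^{h/3}$. For smaller $|\mathbf k|$, it follows by backward induction from homogeneity and the definition of $m$. Hence $G^\phi(\mathbf e_\sigma)\le\vartheta^h$.

If $y_\sigma$ is the largest entry of $\mathbf y\in[0,1]^3$, then $\mathbf y\le\mathbf e_\sigma+\operatorname{med}(\mathbf y)\mathbf 1$. So $G^\phi(\mathbf y)\le\operatorname{med}(\mathbf y)+\vartheta^h$. The lower bound follows from $G^\phi(\mathbf 1-\mathbf y)=1-G^\phi(\mathbf y)$. ∎

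**Proof of Theorem 7.** Take a Vertex Cover instance with $v$ vertices, at least one edge, and budget $1\le N\le v$. We may assume that $v$ is large. Let $L=v^k$, where $k$ is a large constant. Give each vertex $i$ a switch, with value $y_i$, whose activated value is at least $3/4$.

Build $L$ layers of $N+1$ units each. A unit in the first layer approximates $\min_{\{i,j\}}\max\{y_i,y_j\}$, where the minimum is over the edges of the instance. A unit in a later layer approximates the minimum of the $N+1$ outputs of the preceding layer. It reads only those outputs and $o$.

Minima and maxima are medians with third input $0$ or $1$. Each unit needs at most $v^2$ of them, so Lemma 6 makes its error at most $L^{-2}$ with $h=O(\log v)$. Choose $S=O(v^3\log^3v)$ that bounds both $2v+2$ and the size of each layer. Then $n\le(L+1)S\le v^{k+4}$.

If there is a cover of size at most $N$, activate its switches. Every output is then at least $3/4-1/L\ge1/2$. The sum of all opinions is at least $L/2$.

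Now consider any $\mathcal T$ whose touched switches do not form a cover, and its vector $\mathbf x^+$. Each layer has an untouched unit. By induction, every untouched unit in layer $\ell$ has output at most $\ell L^{-2}\le1/L$. If $\ell>1$ and neither layer $\ell-1$ nor layer $\ell$ has a touched unit, all agents of layer $\ell$ have value at most $1/L$. At most $2N+1$ layers fail this condition. By (8), the sum of all opinions is at most
$$(2v+2)+(2N+1)S+LS/L\le(2N+3)S.$$

The two totals differ by a factor of at least $v^{k-5}\ge n^{(k-5)/(k+4)}$, which exceeds $n^{1-\varepsilon}$ for large $k$. An algorithm with ratio $n^{-1+\varepsilon}$ must therefore touch the switches of a cover whenever a cover of size at most $N$ exists. By (F4), this proves the theorem. ∎
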